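# Single Functional Index Quantile Regression with Responses Missing at Random: The Exact Polynomial-Time Exponent for Multimodal Links under Learning with Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The conditional quantile of a real response is assumed to depend on a bounded Hilbert-valued covariate through an unknown index and an unknown link. Responses are missing at random and are observed with probability bounded away from zero. The conditional density is bounded above and below around the range of the link. The link has Hölder smoothness $\alpha$ and at most $M\ge2$ modes, counted with the two ends of its domain joined. The small ball probabilities along the index are $O(h^\kappa)$, where $0\le\kappa\le1$ and $\kappa=0$ allows every design. A recursive kernel estimator, which runs in polynomial time and uses none of $\alpha,M,\kappa$, is shown to have squared error of order $n^{-r}$ up to logarithms, where
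$$r=\frac{2\beta+\kappa}{2\beta+2\kappa+4M-2},\qquad \beta=\min(\alpha,2M-1).$$
Under the learning with errors assumption, and mild conditions on the constants of the model, no polynomial-time estimator has a larger exponent. For $\kappa=0$ and $\alpha\le 2M-1$ this is the classical nonparametric rate in dimension $4M-2$.

**Keywords:** functional data analysis, single functional index, conditional quantile, missing at random, small ball probability, statistical-computational gap

## 1. Introduction

The single functional index model describes the effect of a curve $X$ on a response $Y$ through one projection $\langle\theta,X\rangle$. Its purpose is to turn an infinite-dimensional smoothing problem into a one-dimensional one. Kadiri, Mekki and Rabhi (2023) studied conditional quantiles in this model when responses are missing at random (MAR). They gave almost complete rates for a kernel estimator built on a given $\theta$, and uniform rates over sets of indices of controlled entropy.

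In applications $\theta$ is unknown. There are three usual ways of dealing with this.

1. **Searching over indices.** Cross-validation (Aït-Saïdi, Ferraty, Kassa and Vieu, 2008) and least squares (Chen, Hall and Müller, 2011) have statistical guarantees. They require a non-convex optimisation in growing dimension.
2. **Using moment identities.** Inverse regression (Ferré and Yao, 2003) and Stein's identity (Balasubramanian, Müller and Sriperumbudur, 2022) are easy to compute. They need a linearity condition or a Gaussian design, and MAR selection generally destroys both among the complete cases.
3. **Assuming a monotone link.** The Isotron and its variants (Kalai and Sastry, 2009; Kakade, Kalai, Kanade and Shamir, 2011) run in polynomial time for every bounded design, provided the link is monotone and Lipschitz.

This leaves open how much of the promised dimension reduction a computable estimator can deliver. The present paper answers this question for bounded covariates, under hypotheses (H1)-(H4) below. Let the link have smoothness $\alpha$ and at most $M$ modes, and let $\kappa$ be the small ball exponent. Put
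$$m=2M-1,\qquad \beta=\min(\alpha,m),\qquad r=\frac{2\beta+\kappa}{2(\beta+m+\kappa)}.\tag{1.1}$$

Theorem 3.1 gives one polynomial-time estimator with squared error $O((\log^4n/n)^r)$. It covers all $(\alpha,M,\kappa)$ except the corner $M=1$, $\alpha<1$, $\kappa>0$. Theorem 4.1 shows, under the learning with errors (LWE) assumption and mild conditions on the constants, that no polynomial-time estimator achieves $O(n^{-r-\varepsilon})$.

For Lipschitz links the rate is $n^{-1/(2M)}$ over all designs, and $n^{-3/(4M+2)}$ when the projection has a bounded density. With unlimited computation it is $n^{-1/2}$ in both cases, up to a logarithm. More generally, for $\kappa=0$ and $\alpha\le m$, the exponent is that of Stone (1982) in dimension $4M-2$. Each additional mode thus costs four dimensions.

The closest upper bounds concern the conditional mean with a monotone Lipschitz link. Kakade et al. (2011) obtained a dimension-free squared error of order $n^{-1/4}$, up to logarithms. Their argument tests the residual against $\langle\theta,x\rangle-u^{-1}(y)$, where $u$ is the link and $y$ the current prediction. It was recast in terms of calibration by Gopalan, Hu, Kim, Reingold and Wieder (2023), and sharpened by Hu, Tian and Yang (2024) and by Okoroafor, Kleinberg and Kim (2025). The last of these reach the order $n^{-1/2}$, and no novelty is claimed here for that case.

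For non-monotone links, Damian, Pillaud-Vivien, Lee and Bruna (2024) and Joshi, Koubbi, Misiakiewicz and Srebro (2025) studied how the sample size must grow with the dimension. They treat Gaussian or spherical designs, with lower bounds for restricted classes of algorithms. Such results do not determine the rate in $n$: the hardest laws below have a dimension that is an arbitrarily small power of $n$. Song, Zadik and Bruna (2021) proved cryptographic hardness for periodic links, whose number of oscillations grows with the dimension.

Several tools are borrowed. The estimator is a defensive forecaster in the sense of Vovk, Takemura and Shafer (2005). See Dwork, Hays, Immorlica, Perdomo and Tankala (2024) for kernel quantile forecasts, and Farina and Perdomo (2026) for a general reduction to online learning. The matrix exponential potential comes from Tsuda, Rätsch and Warmuth (2005). Representing signs by polynomials, and polynomials by kernels, is standard (Klivans and Servedio, 2004; Shalev-Shwartz, Shamir and Sridharan, 2011). The lower bound uses the passage from LWE to Gaussian data (Bruna, Regev, Song and Tang, 2021; Gupte, Vafa and Vaikuntanathan, 2022). Rejection sampling with varying periods appears in Diakonikolas, Kane, Manurangsi and Ren (2022).

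Two new constructions make the bounds meet. In the upper bound, one root of a test polynomial is moved by a critical amount, which removes the effect of one crossing of the link. In the lower bound, a periodic pattern with $m$ vanishing moments is given a random period. All its copies but one then become statistically invisible, and the remaining copy has only $M$ modes.

Section 2 presents the model and the estimator. Section 3 proves the almost complete rate, and Section 4 proves its optimality.

## 2. Model and estimator

### 2.1. The functional framework

Let $\mathcal H$ be a real Hilbert space with orthonormal basis $(e_j)_{j\ge0}$. Let $(X_i,Y_i,\delta_i)_{1\le i\le n}$ be independent copies of $(X,Y,\delta)\in\mathcal H\times\mathbb R\times\{0,1\}$. The pair $(X_i,\delta_i)$ is always observed, and $Y_i$ is observed when $\delta_i=1$.

Fix a rational $\gamma\in(0,1)$. Write $F(y\mid x)$ for the conditional distribution function and $\vartheta(x)$ for its $\gamma$-quantile. The model is
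$$\vartheta(x)=u(\langle\theta,x\rangle),\qquad\|\theta\|\le1,$$
with $u$ and $\theta$ unknown. Errors are measured in the norm $\|\cdot\|_2$ of $L^2(P_X)$.

An estimator is *polynomial-time* if a possibly randomised algorithm evaluates it at a given $x$ in time polynomial in $n$. The algorithm reads the $\delta_i$. It may also compare with a rational number any observed response, any coordinate of $X_1,\dots,X_n,x$, or any scalar product of these vectors.

### 2.2. The estimator

Let $J=\lceil\log_2n\rceil$ and $\mathcal Y=\{j2^{-J}:0\le j\le2^J\}$. For $\|x\|\le1$ and $y\in\mathcal Y$ put $\phi(x,y)=\phi_1(x)\otimes\phi_2(y)$, where
$$\phi_1(x)=e^{-1/2}\Big(\frac{x^{\otimes j}}{\sqrt{j!}}\Big)_{j\ge0},\qquad \phi_2(y)=\frac1{\sqrt{J+1}}\sum_{j=0}^J\mathbf e_{j,\lfloor2^jy\rfloor},$$
and the $\mathbf e_{j,l}$ are orthonormal. Then $\|\phi\|\le1$, and the associated kernel is
$$\langle\phi(x,y),\phi(x',y')\rangle=\frac{e^{\langle x,x'\rangle-1}}{J+1}\sum_{j=0}^J\mathbf 1\{\lfloor2^jy\rfloor=\lfloor2^jy'\rfloor\}.\tag{2.1}$$
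Let $\Xi(x,y)=\phi(x,y)\phi(x,y)^*$ for $y\in\mathcal Y$, and extend $\Xi$ to $y\in[0,1]$ by linear interpolation. This operator has rank at most two and satisfies $0\preceq\Xi\preceq I$.

Let $\mathcal E=\{\pm2^{-j}:1\le j\le J\}$ and $S_0(\eta)=0$ for $\eta\in\mathcal E$. For $i=1,\dots,n$ define
$$\Gamma_i(x,y)=\sum_{\eta\in\mathcal E}\eta\operatorname{tr}\big(e^{S_{i-1}(\eta)}\,\Xi(x,y)\big).$$
Let $\vartheta_i(x)$ be the point $y\in[0,1]$ produced by the search described below. It satisfies
$$|\Gamma_i(x,y)|\le1,\quad\text{or}\quad y=0,\ \Gamma_i(x,0)\le1,\quad\text{or}\quad y=1,\ \Gamma_i(x,1)\ge-1.\tag{2.2}$$

Put $y_i=\vartheta_i(X_i)$. The residual is $R_i=\gamma-\mathbf 1\{Y_i\le y_i\}$ if $0<y_i<1$, and $R_i=\gamma-y_i$ if $y_i\in\{0,1\}$. Update
$$S_i(\eta)=S_{i-1}(\eta)+\delta_i(\eta R_i-\eta^2)\,\Xi(X_i,y_i).$$
The estimator is
$$\hat\vartheta(x)=\frac1n\sum_{i=1}^n\vartheta_i(x).\tag{2.3}$$

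To compute it, write $S_{i-1}(\eta)=\Phi\Lambda\Phi^*$, where $\Phi$ has at most $2n$ feature vectors as columns and $\Lambda$ is diagonal with entries in $[-1,1]$. The matrix $K=\Phi^*\Phi$ and the vector $z=\Phi^*\phi$ are given by (2.1), and
$$\langle\phi,e^{S_{i-1}(\eta)}\phi\rangle=\|\phi\|^2+\sum_{j\ge1}\frac{z^\top(\Lambda K)^{j-1}\Lambda z}{j!}.$$
Since $\|\Lambda K\|\le2n$, taking $O(n)$ terms and $O(n)$ binary digits gives an approximation $\tilde\Gamma$ of $\Gamma_i(x,\cdot)$ on $\mathcal Y$ with error at most $1/2$.

The search returns $0$ if $\tilde\Gamma(0)\le0$. Otherwise it returns $1$ if $\tilde\Gamma(1)\ge0$. In the remaining case it returns the first zero of the linear interpolant of $\tilde\Gamma$, rounded to $O(n)$ digits. As $|\Gamma_i|\le2e^n$, this ensures (2.2). Hence $\hat\vartheta$ is polynomial-time. Its definition involves only $n$, $\gamma$ and the data.

### 2.3. Assumptions on the functional variable

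**(H1)** $\|X\|\le1$ almost surely. For some $\kappa\in[0,1]$ and $A\ge1$,
$$\mathbb P(|\langle\theta,X\rangle-t|\le h)\le Ah^\kappa\qquad(t\in\mathbb R,\ h>0).$$

### 2.4. The nonparametric model

Extend a continuous link $u$ from $[-1,1]$ to the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. The extension is continuous, constant on $[1,2]$ and on $[-2,-1]$, and affine on $[2,2\pi-2]$. Say that $u$ *has at most $M$ modes* if $\mathbb T$ can be cut into at most $2M$ arcs on each of which $u$ is monotone.

**(H2)** The link $u:[-1,1]\to[1/4,3/4]$ has at most $M$ modes. For some $\alpha,L>0$, with $j=\lceil\alpha\rceil-1$, its derivatives of orders $1,\dots,j$ are bounded by $L$ and
$$|u^{(j)}(t)-u^{(j)}(t')|\le L|t-t'|^{\alpha-j}\qquad(t,t'\in[-1,1]).$$

**(H3)** For $y\in[0,1]$, $F(y\mid x)-\gamma=\sigma(x,y)\,(y-\vartheta(x))$, with $0<c_1\le\sigma(x,y)\le c_2$.

**(H4)** $\mathbb P(\delta=1\mid X,Y)=p(X)\ge p_0>0$.

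*Comments on the hypotheses.*

1. For $\kappa=0$ the small ball condition is empty. For $\kappa=1$ it says that the projection has a bounded density. Nothing is assumed about the covariance of $X$, the smoothness of $\theta$ or the regularity of $p$.
2. After merging neighbours of the same direction, the monotone arcs of a non-constant function on $\mathbb T$ are even in number. Hence every link with at most $2M$ monotone pieces on $[-1,1]$ has at most $M$ modes. Monotone and unimodal links correspond to $M=1$.
3. (H3) holds if the conditional density lies between $c_1$ and $c_2$ on $[0,1]$. Only the $\gamma$-quantile needs to have the index structure, and $Y$ needs no moments.
4. The unit balls and the interval $[1/4,3/4]$ are normalisations of known bounds.

Let $\mathcal P$ be the class of laws satisfying (H1)-(H4) with fixed constants. The letters $c$ and $C$ denote positive numbers that depend only on these constants and on $\gamma$.

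## 3. Asymptotic study

### 3.1. Almost complete convergence

**Theorem 3.1.** Suppose that $M\ge2$, or $\alpha\ge1$, or $\kappa=0$. For every law in $\mathcal P$ and every $n\ge2$, with probability at least $1-2n^{-2}$,
$$\|\hat\vartheta-\vartheta\|_2^2\le C\Big(\frac{\log^4n}{n}\Big)^r.$$
In particular this rate holds almost completely, and in expectation uniformly over $\mathcal P$.

**Proof.** The proof rests on four lemmas and is completed in Section 3.2. The error is at most one, so $n$ may be assumed large. Put $\zeta=\log^2n/\sqrt n\le1$.

There are an even $k\le2M$ and *turning points* $\tau_0<\dots<\tau_k=\tau_0+2\pi$ such that $u$ is alternately non-decreasing and non-increasing between them. For constant $u$ take $k=2$. Let $z\in C^\infty(\mathbb T)$ be strictly monotone on each of these arcs, in the same direction as $u$. Put $\tilde u=u+\epsilon_0+\epsilon_1z$. Choosing first $\epsilon_0$ and then $\epsilon_1>0$ small enough ensures that:

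- $\|\tilde u-u\|_\infty\le1/n$;
- the derivatives of $\epsilon_1z$ up to order $\lceil\alpha\rceil$ are bounded by one;
- no point of $\mathcal Y$ is a value of $\tilde u$ at a turning point or on $\{1\le|t|\le2\}$.

A *root* of a level $y$ is a solution in $\mathbb T$ of $\tilde u=y$. Each arc contains at most one. For $y\in\mathcal Y$ let $d_1\le\dots\le d_{2M}$ be the distances in $\mathbb T$ from $t$ to the roots of $y$. The list is completed with the value $\pi$ if there are fewer than $2M$ roots. Define
$$\Delta(t,y)=\tilde u(t)-y,\qquad\Pi(t,y)=d_1d_2\cdots d_m.$$
Note that $\Pi$ omits the largest distance.

**Lemma 3.1.** For every realisation of the data, every $\eta\in\mathcal E$ and every vector $v$ of the feature space,
$$\sum_{i=1}^n\delta_i(\eta R_i-\eta^2)\langle v,\Xi(X_i,y_i)v\rangle\le\log(5nJ)\,\|v\|^2.$$

**Proof.** Write $\Xi_i=\Xi(X_i,y_i)$. Take traces on the span of the ranges of $\Xi_1,\dots,\Xi_n$, which has dimension at most $2n$.

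Convexity gives $e^{b\Xi_i}\preceq I+(e^b-1)\Xi_i$ for real $b$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, one has $e^{\eta R_i-\eta^2}-1\le\eta R_i$. The Golden-Thompson inequality $\operatorname{tr}e^{S+S'}\le\operatorname{tr}(e^Se^{S'})$ therefore yields
$$\sum_\eta\operatorname{tr}e^{S_i(\eta)}\le\sum_\eta\operatorname{tr}e^{S_{i-1}(\eta)}+\delta_iR_i\Gamma_i(X_i,y_i).$$
By (2.2) and the definition of $R_i$, the last term is at most one. The initial sum is at most $4nJ$, so the final one is at most $5nJ$. Every eigenvalue of $S_n(\eta)$ is thus at most $\log(5nJ)$. ∎

Call a function of $(t,y)\in\mathbb R\times\mathcal Y$ *elementary* if it has the form
$$\pm\mathbf 1_I(y)\prod_{j=1}^{k'}\sin\frac{t-a_j(y)}2,\qquad0\le k'\le2M.$$
Here $I$ is an interval, and each $a_j$ is monotone on $I$ with oscillation at most $2\pi$.

**Lemma 3.2.** If $P$ is elementary, there is a vector $v_P$ with $\|v_P\|\le C\log n$ such that $P(\langle\theta,x\rangle,y)=\langle v_P,\phi(x,y)\rangle$ for $\|x\|\le1$ and $y\in\mathcal Y$.

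**Proof.** Let $f(t)$ be a product of at most $2M$ factors $\sin((t-a_j)/2)$. Then $f(\langle\theta,x\rangle)=\langle v_f,\phi_1(x)\rangle$, where
$$v_f=e^{1/2}\big(f^{(j)}(0)\,\theta^{\otimes j}/\sqrt{j!}\big)_{j\ge0}.$$
By Leibniz's rule $|f^{(j)}|\le M^j$, and the same bound holds for the partial derivatives of $f^{(j)}$ in each $a_l$. So $v_f$ is bounded by $C$ and is $C$-Lipschitz in $(a_l)$.

It follows that $y\mapsto v_{P(\cdot,y)}$ has total variation at most $C$ on $\mathcal Y$. Summation by parts writes this map as $\sum_{y_0\in\mathcal Y}v_{y_0}\mathbf 1\{y\le y_0\}$ with $\sum\|v_{y_0}\|\le C$.

Each set $\{y\in\mathcal Y:y\le y_0\}$ is a disjoint union of at most $J+1$ cells $\{\lfloor2^jy\rfloor=l\}$. Its indicator is therefore $\langle v'_{y_0},\phi_2(y)\rangle$ with $\|v'_{y_0}\|\le J+1$. Take $v_P=\sum v_{y_0}\otimes v'_{y_0}$. ∎

The next lemma is the main step. A product over all roots has the sign of $\Delta$, but it is too small when the roots are clustered. The product is therefore divided by the width of a window containing the cluster. The window is widened just enough for the gain outside it to pay for the larger variance.

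**Lemma 3.3.** There is a family of at most $C\log n$ triples $(w,P,Q)$, where $\zeta\le w\le1$ and $P,Q$ are elementary with a common interval. Each $y\in\mathcal Y$ lies in the intervals of at most $4M+1$ triples. For all $(t,y)\in\mathbb R\times\mathcal Y$:

(i) every triple satisfies $\Delta PQ/w\ge-\zeta$;

(ii) every triple satisfies $\zeta(P^2+Q^2)/w^2\le C\big(|\Delta PQ|/w+\zeta\big)$;

(iii) at least one triple satisfies $|PQ|/w\ge c\,\Pi$.

**Proof.** If $t$ and $a$ are at distance $\ell$ in $\mathbb T$, then $\ell/\pi\le|\sin((t-a)/2)|\le\ell/2$. This is used throughout.

*First family.* The values of $\tilde u$ at the turning points cut the real line into at most $k+1$ open intervals, which cover $\mathcal Y$. On such an interval $I$ the number of roots is constant and even, and each root is monotone in $y$.

Take $w=1$ and $Q=\mathbf 1_I$. Let $P$ be $\pm\mathbf 1_I$ times the product of $\sin((t-a)/2)$ over the roots $a\in(\tau_0,\tau_k)$. Both $P$ and $\Delta$ are $2\pi$-periodic and change sign exactly at the roots. Their signs at $\tau_0$ are constant on $I$, so the sign of $P$ can be chosen to make $\Delta P\ge0$.

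Properties (i) and (ii) are clear. Moreover $|P|\ge c\,d_1\cdots d_{2M}$ on $I$, which gives (iii) whenever $d_{2M}\ge1/2$. This settles the case $k<2M$. From now on $k=2M$.

*Second family.* The following construction is made for each turning point. Relabel it as $\tau_0$ and suppose that it is a minimum. For a maximum, work with $1-\tilde u$ and $1-y$ and change the sign of $Q$.

Let $t_j(y)\in[\tau_{j-1},\tau_j]$ be the root on the $j$-th arc, when it exists. The width $W(y)=t_k(y)-t_1(y)$ is continuous and strictly decreasing, and it equals $2\pi$ at $y=\tilde u(\tau_0)$. Let $I$ be the interval of levels having $k$ distinct roots and $W(y)\le1$. If $I$ is empty, nothing is added.

Otherwise let $y_*$ solve $W(y_*)=1$. For $y\in I$ let $y'$ be the smallest level in $[y_*,y]$ such that
$$(y-y')\,W(y')^m\le\zeta.\tag{3.1}$$
The left side increases with $y$ and decreases with $y'$, so $y'$ is non-decreasing in $y$. Hence
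$$a'=t_1(y'),\qquad b'=t_k(y'),\qquad W'=b'-a'\le1$$
are monotone in $y$. The window $[a',b']$ contains all roots of $y$. Either $W'=1$, or equality holds in (3.1). In both cases $W'\ge\zeta$.

For $w=1,1/2,1/4,\dots$ with $w\ge\zeta$, the set $I_w=\{y\in I:w/2<W'\le w\}$ is an interval. Add two triples supported on $I_w$:
$$P=\sin\frac{t-a'}2,\quad Q=-\prod_{j=2}^k\sin\frac{t-t_j(y)}2;\qquad\qquad P=\sin\frac{t-b'}2,\quad Q=-\prod_{j=1}^{k-1}\sin\frac{t-t_j(y)}2.$$
The stated bounds on the number of triples now hold.

*Proof of (i).* The product $PQ$ is $2\pi$-periodic. It has the sign of $\Delta$, except between $a'$ and $t_1(y)$ for the first triple, and between $t_k(y)$ and $b'$ for the second. There $|\Delta|\le y-y'$ and $|PQ|\le W'^{\,k}$. So $|\Delta PQ|/w\le\zeta$ by (3.1).

*Proof of (ii).* Let $\ell$ be the distance from $t$ to $a'$. If $W'=1$ or $\ell\le2W'$, then $P^2+Q^2\le Cw^2$ and (ii) holds.

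Otherwise $t$ lies outside the window and (3.1) is an equality. Thus $\tilde u(t)<y'$ and
$$|\Delta|\ge y-y'=\zeta W'^{-m}\ge\zeta w^{-m}.$$
Every sine factor has modulus between $\ell/(2\pi)$ and $\min(\ell,1)$. Since $\ell>w$ and $k\ge2$,
$$\frac{|\Delta PQ|}w\ge c\,\zeta\Big(\frac\ell w\Big)^k\ge c\,\zeta\frac{\ell^2}{w^2}\ge c\,\zeta\frac{P^2+Q^2}{2w^2}.$$

*Proof of (iii) when $d_{2M}<1/2$.* The $k$ roots then lie in an arc of length one. Roots and turning points interlace, so the long gap between the two extreme roots contains exactly one turning point. For this turning point, $y$ belongs to some $I_w$.

One of $a',b'$ is at distance at least $W'/2\ge w/4$ from $t$. The corresponding triple has $|P|\ge cw$. Its $Q$ is a product over $m$ distinct roots of $y$, so $|Q|\ge c\,\Pi$. ∎

Smoothness and small ball probabilities enter only through the last lemma.

**Lemma 3.4.** Under the hypotheses of Theorem 3.1, for each $h\in(0,1]$ there is a function $b_h:[-1,1]\to[0,C]$ such that $\mathbb E\,b_h(\langle\theta,X\rangle)\le Ch^{2\beta+\kappa}$ and
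$$\Delta^2\le Ch^{\beta-m}|\Delta|\,\Pi+b_h(t)\qquad(t\in[-1,1],\ y\in\mathcal Y).$$

**Proof.** Let $j=\lceil\beta\rceil$ and $f=\tilde u-y$. The first step is the bound
$$|\Delta|\le C\,d_1\cdots d_{j-1}\,d_j^{\,\beta-j+1}.\tag{3.2}$$
Let $l$ be the number of $d_1,\dots,d_j$ that are smaller than one. The corresponding roots lie in $(-2,2)$, hence in $[-1,1]$, where $f$ is smooth.

If $l<j$, the remainder formula for polynomial interpolation gives $|f(t)|\le\|f^{(l)}\|_\infty d_1\cdots d_l$. The remaining factors in (3.2) are at least one.

If $l=j$, the same formula gives $|f(t)|\le|f^{(j-1)}(\xi)|\,d_1\cdots d_{j-1}$ with $|\xi-t|\le d_j$. By Rolle's theorem $f^{(j-1)}$ vanishes at a point within $d_j$ of $t$. It is Hölder of order $\beta-j+1$, so (3.2) follows.

Let $D(t)$ be the distance from $t$ to the nearest turning point. Distinct roots lie on distinct arcs, so $d_2\ge D(t)$.

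*The case $\beta\ge1$ or $\kappa=0$.* With $i=\lfloor\beta\rfloor+1\le m+1$, inequality (3.2) reads $|\Delta|\le Cd_1\cdots d_{i-1}d_i^{\,\beta-i+1}$. If $d_i>h$, then
$$|\Delta|\le C\,\Pi\,d_i^{\,\beta-m}\le Ch^{\beta-m}\Pi.$$
If $d_i\le h$, then $|\Delta|\le Ch^\beta$. When $\kappa=0$ take $b_h=Ch^{2\beta}$. When $\beta\ge1$ one has $i\ge2$, so $d_i\le h$ forces $D(t)\le h$. Take $b_h=Ch^{2\beta}\mathbf 1\{D\le h\}$ and apply (H1).

*The case $\beta<1$ and $m\ge3$.* Here $|\Delta|\le Cd_1^\beta$ and $\Pi\ge d_1d_2^{m-1}$. If $(d_1/h)^{1-\beta}(d_2/h)^{m-1}\ge1$, it follows that $|\Delta|\le Ch^{\beta-m}\Pi$. Otherwise $d_1<h$, and since $m-1\ge2$,
$$d_1\le\varrho(t):=h\min\{1,h^2/D(t)^2\}.$$

Let $\nu$ be the variation measure of $\tilde u$ on $\mathbb T$. Piecewise monotonicity and Hölder continuity show that an arc of length $\ell$ has measure at most $C\ell^\beta$. Let $b_h(t)$ be the square of the measure of the closed arc with centre $t$ and radius $\varrho(t)$. Then $\Delta^2\le b_h(t)$ whenever $d_1\le\varrho(t)$.

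On the set $E_l=\{2^lh\le\max(D,h)<2^{l+1}h\}$, $l\ge0$, one has $\varrho\le h_l:=4^{-l}h$. With $T=\langle\theta,X\rangle$, Fubini's theorem and (H1) give
$$\mathbb E[b_h(T)\mathbf 1_{E_l}(T)]\le Ch_l^\beta\int_{\{D\le2^{l+2}h\}}\mathbb P(\operatorname{dist}(T,t')\le h_l)\,\nu(dt')\le Ch_l^{\beta+\kappa}(2^lh)^\beta.$$
The last expression is at most $C2^{-l\beta}h^{2\beta+\kappa}$. Summing over $l$ ends the proof. ∎

### 3.2. Conditional quantile estimation

**End of the proof of Theorem 3.1.** Summing over the triples of Lemma 3.3, set
$$G=\sum\frac{PQ}w,\qquad V=\sum\frac{P^2+Q^2}{w^2}.$$
These functions are deterministic. At most $4M+1$ terms are non-zero at any point, so $G^2\le CV$ and $|G|\le C/\zeta$.

Let $T_i=\langle\theta,X_i\rangle$. For a function $f$ on $\mathbb R\times\mathcal Y$, let $[f]_i$ be the linear interpolant of $f(T_i,\cdot)$ evaluated at $y_i$. In particular $\langle v_P,\Xi(X_i,y_i)v_Q\rangle=[PQ]_i$.

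*Step 1: a lower bound on conditional means.* Let $\bar R_i$ be the conditional mean of $R_i$ given the past, $X_i$ and $\delta_i$. By (H3) and (H4),
$$\bar R_i=\sigma_i\,(\vartheta(X_i)-y_i),\qquad c\le\sigma_i\le C.$$
For $y_i\in\{0,1\}$ this holds because $1/4\le\vartheta\le3/4$.

Lemma 3.3(i) gives $\sigma_i\Delta PQ/w\ge c|\Delta PQ|/w-C\zeta$. Sum this over the non-zero terms and use (ii) and (iii). For a constant $c_0\in(0,1]$, the result is
$$\sigma_i\Delta G\ge c_0\big(|\Delta|\Pi+\zeta V\big)-C\zeta.$$
At the two grid points adjacent to $y_i$, the value of $\Delta(T_i,\cdot)$ differs from $\vartheta(X_i)-y_i$ by at most $2/n$. Since $|G|/n\le C\zeta$,
$$\bar R_i[G]_i\ge c_0\big([|\Delta|\Pi]_i+\zeta[V]_i\big)-C\zeta.\tag{3.3}$$

*Step 2: an upper bound on observed sums.* For each triple choose $\eta\in\mathcal E$ with $c_0\zeta/(6w)\le\eta\le c_0\zeta/(3w)$. This is possible for large $n$. Apply Lemma 3.1 to $(\eta,v_P+v_Q)$ and to $(-\eta,v_P-v_Q)$, and add the two inequalities. By Lemma 3.2,
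$$4\eta\sum_i\delta_iR_i[PQ]_i\le2\eta^2\sum_i\delta_i[P^2+Q^2]_i+C\log^3n.$$
Divide by $4\eta w$ and sum over the triples. Since $\log^4n/\zeta=n\zeta$,
$$\sum_i\delta_iR_i[G]_i\le\frac{c_0\zeta}2\sum_i\delta_i[V]_i+Cn\zeta.\tag{3.4}$$

*Step 3: comparison.* The residual takes values in an interval of length one. By Hoeffding's lemma, for each $\lambda>0$,
$$\exp\Big(\lambda\sum_{i\le l}\delta_i(\bar R_i-R_i)[G]_i-\frac{\lambda^2}8\sum_{i\le l}\delta_i[G]_i^2\Big)$$
is a supermartingale in $l$. Take for $\lambda$ a small multiple of $\zeta$, and use $[G]_i^2\le C[V]_i$. By Markov's inequality, with probability at least $1-n^{-2}$,
$$\sum_i\delta_i(\bar R_i-R_i)[G]_i\le\frac{c_0\zeta}2\sum_i\delta_i[V]_i+Cn\zeta.$$
Add this to (3.4) and compare with (3.3). The terms in $V$ cancel, leaving
$$\sum_i\delta_i[|\Delta|\Pi]_i\le Cn\zeta.$$

*Step 4: squared error.* Choose $h=\zeta^{1/(\beta+m+\kappa)}$, so that $h^{\beta-m}\zeta=h^{2\beta+\kappa}=\zeta^{2r}\ge\zeta$. One has $(\vartheta(X_i)-y_i)^2\le[\Delta^2]_i+C/n$. On the event of Step 3, Lemma 3.4 thus gives
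$$\frac1n\sum_{i=1}^n\Big\{\delta_i\big(\vartheta_i(X_i)-\vartheta(X_i)\big)^2-b_h(T_i)\Big\}\le C\zeta^{2r}.\tag{3.5}$$

The summands are bounded. Their conditional means given the past are at least $p_0\|\vartheta_i-\vartheta\|_2^2-C\zeta^{2r}$. By the Azuma-Hoeffding inequality, outside a further event of probability $n^{-2}$,
$$\frac1n\sum_{i=1}^n\|\vartheta_i-\vartheta\|_2^2\le C\zeta^{2r}+C\sqrt{\frac{\log n}n}\le C\zeta^{2r}.$$
Jensen's inequality applied to (2.3) completes the proof. ∎

Independence was used only after (3.5). Taking $\kappa=0$, for which $b_h=C\zeta^{2r}$, gives a forecasting result that needs neither mixing nor stationarity.

**Corollary 3.1.** Assume (H2). Let $(X_i,Y_i,\delta_i)$ be any process with $\|X_i\|\le1$. Suppose that the law of $Y_i$ given the past, $X_i$ and $\delta_i$ satisfies (H3) with quantile $u(\langle\theta,X_i\rangle)$. Then, with probability at least $1-n^{-2}$,
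$$\frac1n\sum_{i=1}^n\delta_i\big(\vartheta_i(X_i)-\vartheta(X_i)\big)^2\le C\Big(\frac{\log^4n}n\Big)^{\beta/(\beta+m)}.$$

## 4. Optimality of the rate of convergence

Lower bounds require the class not to be too small. The following condition is in force throughout this section.

**(U1)** $c_1\le\min(\gamma,1-\gamma)$. If $\kappa>0$, then $A\ge A_0$, where $A_0\ge4$ is a constant depending only on $M$.

For $\mu\in[-1,1]$ let $\mathsf Q_\mu$ be the continuous law on $[-1,2]$ whose distribution function equals $\gamma+c_1\big(y-\frac{1+\mu}2\big)$ on $[0,1]$ and is affine on $[-1,0]$ and on $[1,2]$. It satisfies (H3) with quantile $(1+\mu)/2$.

The map $\mu\mapsto\mathsf Q_\mu$ is affine. Hence $\mathsf Q_\mu$ is obtained by drawing a sign $B$ with mean $\mu$ and then $Y\sim\mathsf Q_B$. All laws used in the lower bounds have this form, with $\delta=1$.

### 4.1. Estimators with unrestricted running time

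The benchmark follows from standard arguments.

**Proposition 4.1.** Assume (U1), and suppose that $\alpha\ge1$ or $\kappa=0$. With $a=\min(\alpha,1)$ and the infimum taken over all estimators,
$$c\,n^{-a/(a+1)}\le\inf_{\check\vartheta}\sup_{\mathcal P}\mathbb E\|\check\vartheta-\vartheta\|_2^2\le C\,n^{-a/(a+1)}\log n.$$

**Proof.** *Lower bound.* Let $I$ be uniform on $\{1,\dots,k\}$. For $s\in\{\pm1\}^k$ put
$$X=\frac{\xi e_0+e_I}2,\qquad\theta=\frac12\Big(e_0+k^{-1/2}\sum_{j=1}^ks_je_j\Big),\qquad u(t)=\frac12+c\operatorname{sign}(t)|t|^a.$$
If $\alpha\ge1$, let $\xi$ be independent of $I$ and uniform on $[-1,1]$. Otherwise let $\xi=0$. For small $c$ these laws belong to $\mathcal P$.

Changing one $s_j$ moves $\vartheta$ by an amount of order $k^{-a/2}$ on $\{I=j\}$, and leaves it unchanged elsewhere. The Kullback divergence between the two samples is at most $Cnk^{-1-a}$. Assouad's lemma (Tsybakov, 2009) with $k\asymp n^{1/(1+a)}$ gives a risk of at least $ck^{-a}$.

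*Upper bound.* The piecewise linear interpolant of $u$ with mesh $2^{1-k}$ has error at most $C2^{-ka}$. Its Faber-Schauder expansion is $u_0+\dots+u_k$. Each $u_j$ lies in the convex hull of a fixed set $\mathcal U_j$ of at most $2^{2^{j+1}}$ functions, which are bounded by $C2^{-ja}$ and have Lipschitz constant at most $C2^{j(1-a)}$.

Consider all sums of this type, composed with all indices in the unit ball and clipped to $[0,1]$. Minimise the complete-case check loss over this class, to within $1/n$. By (H3) and (H4), the excess loss of a function $f$ in the class lies between $c\|f-\vartheta\|_2^2$ and $C\|f-\vartheta\|_2^2$.

For one member of $\mathcal U_j$, contraction bounds the Rademacher complexity over the indices by $C2^{j(1-a)}/\sqrt n$ (Bartlett and Mendelson, 2002). By the bounded differences inequality, the maximum over $\mathcal U_j$ adds at most $C2^{-ja}\sqrt{2^j/n}$. Convex hulls, clipping and the check loss cost at most constant factors. The risk is therefore at most
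$$C2^{-2ka}+C(k+1)2^{k(1-a)}/\sqrt n.$$
Take $2^k\asymp n^{1/(2a+2)}$. ∎

### 4.2. Polynomial-time estimators

Let $\chi$ be the law of an $N(0,d)$ variable rounded to the nearest integer. Draw a secret $s\sim\chi^d$. An *LWE pair* modulo $q$ is $(\mathbf a,b)$, where $\mathbf a$ is uniform on $\mathbb Z_q^d$ and $b=\langle s,\mathbf a\rangle+e\bmod q$ with an independent $e\sim\chi$. All pairs share the same secret.

**(LWE)** Fix any integer $k\ge3$, and let $q$ be the least prime above $d^k$. No family of randomised polynomial-size circuits distinguishes polynomially many LWE pairs from independent uniform pairs with advantage tending to one as $d\to\infty$.

This is the standard assumption with polynomial modulus. It follows from the worst-case hardness, for quantum circuits, of approximating shortest vector problems within polynomial factors (Regev, 2009; Applebaum, Cash, Peikert and Sahai, 2009).

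**Theorem 4.1.** Assume (U1) and (LWE). Let $M\ge1$, $\alpha>0$, $\kappa\in[0,1]$ and $\varepsilon>0$. No polynomial-time estimator $\check\vartheta$ satisfies
$$\sup_{\mathcal P}\mathbb E\|\check\vartheta-\vartheta\|_2^2=O(n^{-r-\varepsilon}).\tag{4.1}$$

**Proof.** If $\alpha>m$, then $r=1/2$ and Proposition 4.1 applies. Suppose therefore that $\alpha\le m$, so that $\beta=\alpha$. For a large fixed integer $N$ put
$$n=d^N,\qquad w=n^{-1/(2(\alpha+m+\kappa))},\qquad\lambda=w^\alpha d^{-3\alpha-1},\qquad p_*=w^{1-\kappa}.$$
Let $q$ be the least prime above $n^3$. All limits are taken as $d\to\infty$.

Three fixed functions are needed:

- $\Psi(v)=(1-v^2)_+^{m+\lceil\alpha\rceil+1}$, with normalised derivative $\psi=\Psi^{(m)}/\|\Psi^{(m)}\|_\infty$;
- $\rho(v)=\min\{1,(2-|v|)_+\}$, which equals one on the support of $\psi$;
- a density $g$ on $[1/2,1]$, proportional to $\{(\omega-1/2)(1-\omega)\}^{m+1}$, so that $g\in C^m(\mathbb R)$.

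Identify $\mathbb R^d$ with the span of $e_1,\dots,e_d$. For $s\in\mathbb Z^d$ with $\|s\|\le d^2$, the experiment $\mathsf E_s$ is defined as follows.

1. Draw independently a period $\omega\sim g$, a variable $\xi$ uniform on $[-1,1]$, and $\mathbf V\sim N(0,dI_d)$ conditioned on $\|\mathbf V\|\le2d$.
2. Set
$$X=\frac\xi2e_0+\frac{\mathbf V}{4d},\qquad\theta=\frac12e_0+\frac s{2d^2},\qquad Z=8d^3\langle\theta,X\rangle=2d^3\xi+\langle s,\mathbf V\rangle.$$
3. Let $U\in[-\omega/2,\omega/2)$ be the residue of $Z$ modulo $\omega$.
4. Keep $X$ with probability $\{p_*+\rho(U/w)\}/2$. If it is kept, attach a sign $B$ with mean $\lambda\psi(U/w)$.

In the experiment $\mathsf E_\emptyset$, step 3 is replaced by drawing $U$ uniformly from $[-\omega/2,\omega/2)$. Since $\int\psi=0$, the sign of a kept pair is then unbiased and independent of $X$.

Finally, define a law $P_s$. The covariate $X$ is distributed as a kept covariate in $\mathsf E_s$. The sign $B$ has conditional mean $\mu(X)=\lambda\psi(Z/w)$, and $Y\sim\mathsf Q_B$. The theorem is a consequence of the next two lemmas.

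**Lemma 4.1.** For large $d$, uniformly in $\|s\|\le d^2$:

(i) the law of $2n$ kept pairs $(X,B)$ from $\mathsf E_s$ is within $o(1)$ in total variation of that of $2n$ pairs from $P_s$;

(ii) under $P_s$, $\|\mu\|_2^2\ge c\lambda^2w^\kappa d^{-3}$;

(iii) $P_s\in\mathcal P$.

**Proof.** Assume $w<1/8$. For $f\in\{\rho,\psi\}$ one has $f(U/w)=\sum_{j\in\mathbb Z}f((Z-j\omega)/w)$. The term $j=0$ does not depend on the period. Averaging over $\omega$ gives $\mathbb E[f(U/w)\mid X]=f(Z/w)+f^*(Z)$, where
$$f^*(z)=\sum_{j\ne0}\frac w{|j|}\int f(v)\,g\Big(\frac{z-wv}j\Big)dv.$$
Both $\rho^*$ and $\psi^*$ vanish on $|z|\le1/4$.

For fixed $z'$, the value $g(z'/j)$ is non-zero only if $j$ has the sign of $z'$ and $|z'|\le|j|\le2|z'|$. The sum of $1/|j|$ over these $j$ is at most two. Hence $0\le\rho^*\le Cw$, with $C$ depending only on $M$. For $\psi$, integrating by parts $m$ times gives
$$|\psi^*|\le C\sum_{j\ne0}(w/|j|)^{m+1}\le Cw^{m+1}.$$

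Given $X$, the probability of keeping is
$$\mathsf p(Z)=\tfrac12\{p_*+\rho(Z/w)+\rho^*(Z)\}.$$
The conditional mean of the sign of a kept pair is
$$\frac{(1+p_*)\,\lambda\,\{\psi(Z/w)+\psi^*(Z)\}}{2\,\mathsf p(Z)}.$$
On $|Z|\le1/4$ this equals $\mu(X)$ exactly. Elsewhere $\mu(X)=0$, and the mean has modulus at most $C\lambda w^{m+1}/p_*=C\lambda w^{m+\kappa}$. The Kullback divergence per pair is therefore at most $C\lambda^2w^{2(m+\kappa)}=o(1/n)$. Pinsker's inequality gives (i).

Before selection, the density of $Z$ is at most $1/(4d^3)$. It is at least $1/(8d^3)$ on $[-1,1]$, because $\mathbb E\langle s,\mathbf V\rangle^2\le2d^5$. Since $w\le p_*$, the overall probability of keeping lies between $p_*/2$ and $Cp_*$. Also $\mathsf p\ge1/2$ on $|Z|\le w$. Thus $\|\mu\|_2^2\ge c\lambda^2w/(p_*d^3)$, which is (ii).

The same bounds show that, under $P_s$, the density of $\langle\theta,X\rangle$ is at most $C+Cp_*^{-1}\mathbf 1_{[-w,w]}$, with $C$ depending only on $M$. An interval of radius $h\le1$ then has probability at most
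$$Ch+Cw^{\kappa-1}\min(h,w)\le A_0h^\kappa.$$
This fixes $A_0$. Both $X$ and $\theta$ lie in the unit ball, so (H1) holds.

The link is $u(t)=\frac12+\frac\lambda2\psi(8d^3t/w)$. The derivatives and the Hölder constant in (H2) are at most $C\lambda(8d^3/w)^\alpha\le C/d$.

On $(-1,1)$, the function $\psi'$ is a power of $1-v^2$ times a polynomial of degree $2M$. So $u$ has at most $2M+1$ monotone pieces. As $u(-1)=u(1)$, its extension to $\mathbb T$ has at most $2M+1$ monotone arcs, hence at most $2M$ by parity. This proves (H2). Hypotheses (H3) and (H4) hold by construction. ∎

**Lemma 4.2.** There is a polynomial-time transformation of $n_0=\lceil8n/w\rceil$ pairs $(\mathbf a,b)$, not using $s$, with the following properties.

(i) From uniform pairs it produces $n_0$ independent runs of $\mathsf E_\emptyset$, up to $o(1)$ in total variation.

(ii) From LWE pairs with a secret satisfying $\|s\|\le d^2$, it produces $n_0$ independent runs of $\mathsf E_s$, up to $o(1)$ uniformly in $s$.

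**Proof.** For each pair draw $\omega$ and $\xi$ as in step 1, and $\mathbf z$ uniform on $[0,1)^d$. Then $\mathbf a'=(\mathbf a+\mathbf z)/q$ is uniform on $[0,1)^d$. Draw $\mathbf V$ from $\omega(\mathbf a'+\mathbb Z^d)$ with probabilities proportional to the $N(0,dI_d)$ density $\varphi$. This is done one coordinate at a time. Discard the run if $\|\mathbf V\|>2d$.

Form $X$ as in step 2. Let $U$ be the residue modulo $\omega$ of $2d^3\xi+\omega b/q$, and apply step 4.

Given $\omega$ and $\xi$, the density of $\mathbf V$ is $\varphi(v)$ divided by $\omega^d\sum_{j\in\mathbb Z^d}\varphi(v+\omega j)$. By Poisson summation this divisor equals
$$\prod_{l=1}^d\sum_{j\in\mathbb Z}e^{-2\pi^2dj^2/\omega^2}\cos(2\pi jv_l/\omega)=1+O(de^{-2\pi^2d}).$$
Also $\mathbb P(\|\mathbf V\|>2d)\le Ce^{-cd}$. So $(\omega,\xi,\mathbf V)$ has the law of step 1 up to $Ce^{-cd}$ in total variation.

For an LWE pair, $\langle s,\mathbf V\rangle\equiv\omega\langle s,\mathbf a'\rangle$ modulo $\omega$, because $s$ is an integer vector. Hence
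$$U\equiv Z+\omega\,\frac{e-\langle s,\mathbf z\rangle}q\pmod\omega.$$
Outside an event of probability $Ce^{-cd}$, the last term has modulus at most $2d^3/q$. For a uniform pair, $U$ can be coupled to within $1/q$, modulo $\omega$, with the uniform residue of $\mathsf E_\emptyset$.

Step 4 has three outcomes. Their probabilities are $C/w$-Lipschitz functions of $U\in\mathbb R/\omega\mathbb Z$. Since $w\ge n^{-1/2}$, the total error is at most
$$Cn_0\Big(\frac{d^3}{qw}+e^{-cd}\Big)\le\frac{Cd^3}n+o(1).$$
This tends to zero for $N>3$.

As is usual in such reductions, real variables are generated to polynomially many digits, at an exponentially small cost in total variation. The numerical parameters are built into the circuit. ∎

**End of the proof of Theorem 4.1.** Suppose that $\check\vartheta$ satisfies (4.1). Given $n_0$ pairs, apply Lemma 4.2. In both experiments each run is kept with probability at least $w/2$. So at least $2n$ runs are kept with probability $1-o(1)$.

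Use the first $n$ kept pairs to draw $Y_i\sim\mathsf Q_{B_i}$, and run $\check\vartheta$ on this sample, with one random seed for all evaluations. Let $\check\mu$ be $2\check\vartheta-1$ clipped to $[-\lambda,\lambda]$. Put
$$\mathsf T=\frac1n\sum_{i=n+1}^{2n}B_i\,\check\mu(X_i),\qquad\Theta=\lambda^2w^\kappa d^{-4}=n^{-r}d^{-6\alpha-6}.$$
Declare the pairs to be LWE pairs if $\mathsf T\ge\Theta$.

By Lemmas 4.1(i) and 4.2, it suffices to study this test under $\mathsf E_\emptyset$ and under $P_s$. The restriction $\|s\|\le d^2$ holds with probability $1-o(1)$.

Given the first half of the sample and the seed, the standard deviation of $\mathsf T$ is at most
$$\lambda/\sqrt n=\Theta\,w^md^{3\alpha+5}.$$
Choose $N>3$ so large that this is $o(\Theta)$ and that $N\varepsilon>6\alpha+6$.

Under $\mathsf E_\emptyset$ the conditional mean of $\mathsf T$ is zero. By Chebyshev's inequality, $\mathsf T<\Theta$ with probability $1-o(1)$.

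Under $P_s$, Lemma 4.1(iii) and (4.1) give $\mathbb E\|\check\mu-\mu\|_2^2=o(\Theta)$. Lemma 4.1(ii) gives $\|\mu\|_2^2\ge c\,d\,\Theta$. With probability $1-o(1)$, the conditional mean of $\mathsf T$ therefore satisfies
$$\int\mu\check\mu\,dP_X\ge\|\mu\|_2^2-\|\mu\|_2\|\check\mu-\mu\|_2\ge\tfrac12\|\mu\|_2^2\ge2\Theta.$$
So $\mathsf T\ge\Theta$ with probability $1-o(1)$.

The test has size polynomial in $d$ and advantage $1-o(1)$. This contradicts (LWE). ∎

**Corollary 4.1.** Assume (U1) and (LWE).

(i) If $M\ge2$, or $\alpha\ge1$, or $\kappa=0$, then $r$ is the supremum of the exponents attained over $\mathcal P$ by polynomial-time estimators.

(ii) If $\alpha\ge1$ or $\kappa=0$, then $r$ is strictly smaller than the minimax exponent if and only if $M\ge2$ and $\alpha<2M-1$.

**Proof.** Part (i) combines Theorems 3.1 and 4.1. For part (ii), compare (1.1) with Proposition 4.1. If $\alpha\ge1$, then $r<1/2$ exactly when $\alpha<m$. If $\alpha<1$ and $\kappa=0$, then $r=\alpha/(\alpha+m)$, which is below $\alpha/(\alpha+1)$ exactly when $m>1$. ∎

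**Remark 4.1.** Theorems 3.1 and 4.1 also hold for the conditional mean of a response in $[0,1]$, with (H3) removed. In the estimator take $R_i=Y_i-y_i$. It has the required signs at $y_i\in\{0,1\}$, and it gives $\sigma_i=1$. In the lower bounds take $Y=(1+B)/2$.

## 5. Conclusion

For bounded functional covariates and links with at most $M\ge2$ modes, the optimal polynomial-time exponent has been determined for every smoothness and every small ball exponent in $[0,1]$. The upper bound holds under (H1)-(H4) alone. It is attained by a single estimator, which needs no search over indices and no model for the missingness. The lower bound uses (U1) and, when $\alpha<2M-1$, the LWE assumption.

Some questions remain. The two bounds agree in the exponent but not in lower-order factors. The estimator targets the quantile function and does not return an index. The case $M=1$, $\alpha<1$, $\kappa>0$ is not settled. Conditional distributions that are flat at the quantile, which Kadiri, Mekki and Rabhi (2023) allow, are excluded by (H3).
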